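# CRITICAL NEIGHBORHOODS FOR LINEARITY AND FOR SPURIOUS ZERO-CROSSINGS OF THE BUCKLEY–JAMES FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far from the true slope the local analysis of the Buckley–James estimating function can be carried when no tail weights are used. The observations are i.i.d. with a bounded, nondegenerate scalar covariate and a bounded censoring density, and the errors and censoring variables are unbounded above. Suppose that the error has a finite $p$th moment and its location score a finite $q$th moment, where $p,q\ge2$. Then the function is asymptotically linear within distance $O(n^{-1/(pq)})$ of the true slope. All its zero-crossings within the larger distance $O(n^{-1/(pq+1)})$ are asymptotically equivalent and normal. Examples show that neither radius can be enlarged by any unbounded factor. Beyond the second radius there can be, along a subsequence of sample sizes, zero-crossings that are consistent but not $\sqrt n$-consistent.

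*Key Words and Phrases:* Censored regression, Buckley–James estimator, empirical-type processes, asymptotic linearity, zero-crossings.

## 1. INTRODUCTION

In the censored regression model
$$y_i=\beta x_i+e_i\qquad(i=1,\dots,n),\tag{1.1}$$
one observes $x_i$, $z_i=y_i\wedge t_i$ and $\delta_i=I\{y_i\le t_i\}$. The errors have mean $\alpha$, density $f$ and survival function $S$. For a trial slope $b$, put $z_i^b=z_i-bx_i$, $Z(b)=\max_i z_i^b$, and
$$\#_n(b,s)=\sum_i I\{z_i^b\ge s\},\qquad L_n(b,s)=\sum_i\delta_iI\{z_i^b\le s\}.$$
With the usual convention that the largest residual is uncensored, the Kaplan–Meier estimator is
$$\hat S_b(u)=\prod_{s\le u}\{1-\Delta L_n(b,s)/\#_n(b,s)\}\quad(u<Z(b)),\qquad \hat S_b(u)=0\quad(u\ge Z(b)).$$
Let $\hat\alpha_b$ be the mean of this distribution. Let $\hat M_b(s)$ be its conditional mean on $(s,\infty)$, with $\hat M_b(s)=Z(b)$ for $s\ge Z(b)$. The method of Buckley and James [3] is based on
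$$W_n(b)=\sum_i(x_i-\bar x)\{\delta_iz_i^b+(1-\delta_i)\hat M_b(z_i^b)\}.\tag{1.2}$$
Following [6], an estimate of $\beta$ is a *zero-crossing* of $W_n$, that is, a point where $W_n(b-)W_n(b+)\le0$. Its limiting distribution is usually derived from an expansion
$$W_n(b)=W_n(\beta)-An(b-\beta)+o_P(n^{1/2}+n|b-\beta|),\tag{1.3}$$
which has to hold uniformly on a neighborhood known to contain the estimate.

Lai and Ying [9] developed stochastic integrals of empirical-type processes for this purpose. Their treatment of (1.2) uses weights that suppress small risk sets and assumes errors that are bounded above. Their finer approximation is applied on $|b-\beta|\le n^{-\gamma}$ with $\gamma>1/4$. A large sample theory for a weighted estimator followed in [10], while Ritov [12] truncated the residuals. For the intercept, Ding and Nan [4] allowed unbounded covariates and obtained consistency on $|b-\beta|\le n^{-3\varepsilon}$ after discarding risk sets smaller than $n^{1-\varepsilon}$. For the log-rank statistic, Ying [13] removed the weights and proved the analogue of (1.3) on *every* shrinking neighborhood of $\beta$. We show that the corresponding statement for (1.2) is false, and we find the exact neighborhoods that replace it.

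Let $(x,t,e)$ denote a generic triple, and let
$$V(s)=P\{t-\beta x\ge s\}\operatorname{Var}(x\mid t-\beta x\ge s).$$
We make the following assumptions, for given real numbers $p,q\ge2$.

(A1) The $(x_i,t_i,e_i)$ are i.i.d., $e$ is independent of $(x,t)$, and $|x|\le1$.

(A2) The variables $t-bx$ have densities that are uniformly bounded for $b$ near $\beta$.

(A3) $E|e|^p<\infty$, $f$ is absolutely continuous, and $\int|f'/f|^qf<\infty$.

(A4) Both $e$ and $t-\beta x$ are unbounded above, and $EV(e)>0$.

Condition (A2) is the local i.i.d. form of (2.13) in [9]. Put $M(s)=E(e\mid e>s)$ and $m(s)=M(s)-s$. The constants
$$A=\int fV\,ds+\int mf\,|dV|,\qquad v=\int m^2fV\,ds\tag{1.4}$$
are positive and finite.

Sections 2 and 3 reduce $W_n$, on any polynomially shrinking neighborhood, to the integral of $\hat M_b$ against a nonrandom signed measure. In Section 4 we deduce (1.3) for $|b-\beta|=O(n^{-1/(pq)})$. We also prove a one-sided version for $|b-\beta|=O(n^{-1/(pq+1)})$, which is enough to control all zero-crossings there. When only finite variance and finite Fisher information are assumed, the two radii are $n^{-1/4}$ and $n^{-1/5}$.

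In Section 5 we show that both radii are exact. For any larger order of radius we construct a model satisfying (A1)–(A4) in which the corresponding conclusion fails along a subsequence. These models have infinitely differentiable $f$, in contrast with the nonstandard cases of Kong and Yu [8], which arise from discontinuous distributions.

The exponents can be explained informally. By (A3), an interval of length $h$ can carry error probability of order $h^q$. A slope error $h$ interchanges failures and censorings near such an interval. This affects a fraction $h^{q+1}$ of the sample, which may then be imputed at the largest residual, of order up to $n^{1/p}$. The effect competes with the linear term when $h^qn^{1/p}\approx1$, but it has the same sign as that term. The opposite sign requires that only a fraction of order $h$ be still under follow-up, and this reduces the largest residual to order $(nh)^{1/p}$.

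## 2. AN INTEGRAL REPRESENTATION AND ITS EMPIRICAL-TYPE PROCESSES

In this section we express $W_n$ through sums of independent terms and bound their fluctuations. Conditions (A1)–(A4) are in force throughout Sections 2–4. We take $\beta=0$, which amounts to replacing $t$ by $t-\beta x$, and write
$$h=|b|,\qquad e^b=e-bx,\qquad t^b=t-bx,\qquad Z=Z(0),\qquad \ell=\log^2n.$$
Fix $0<\gamma\le1$. Unless another range is indicated, $O_P$ and $o_P$ are uniform in $|b|\le n^{-\gamma}$ and in the arguments $s,u$, with outer probability where necessary. Constants $C$, and those implicit in $\asymp$, depend only on the model and on $\gamma$. For a function $g$ of $(x,t,e)$, let $\nu_n(g)=n^{-1/2}\sum_i(g_i-Eg)$.

Define
$$G_b(s)=P\{t^b\ge s\},\qquad H_b(s)=P\{z^b\ge s\},\qquad \mu_b(s)=E(x\mid t^b\ge s),$$
$$R_b(s)=H_b(s)/G_b(s)=E\{S(s+bx)\mid t^b\ge s\}.$$
By (A4), $G_b$ and $H_b$ are positive. The nonrandom counterpart of $\hat S_b$ is
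$$S_b(u)=\exp\Big(-\int_{-\infty}^u\lambda_b\Big),\qquad \lambda_b(s)=E[f(s+bx);\,t^b\ge s]/H_b(s).$$
Thus $\lambda_b(s)$ is a weighted average of the values $\lambda(s+bx)$ of the hazard $\lambda=f/S$. Next let
$$\xi_b(s)=xI\{t^b<s\}+\mu_b(s)I\{t^b\ge s\},\qquad \chi_b=\delta\{x-\mu_b(e^b)\},\qquad\psi_b=\chi_be^b,$$
$$\phi_{b,s}=I\{z^b\ge s\}\{x-\chi_b-\mu_b(s)\}=\xi_b(e^b)-\xi_b(e^b\wedge s).\tag{2.1}$$
We allow $s=-\infty$, so that $\chi_b=x-Ex-\phi_{b,-\infty}$. Finally, introduce the signed measure
$$J_b(ds)=E[\{x-\mu_b(s)\}\{S(s+bx)-R_b(s)\};\,t^b\in ds].\tag{2.2}$$

**LEMMA 1.** *For all $b$ near $0$,*
$$W_n(b)=nE\psi_b+n\int\hat M_b\,dJ_b+n^{1/2}Q_n(b),\tag{2.3}$$
*where*
$$Q_n(b)=\nu_n(\psi_b)-\hat\alpha_b\nu_n(\chi_b)+\int\nu_n(\phi_{b,s})\,d\hat M_b(s).\tag{2.4}$$

**Proof.** The function $\hat M_b$ is a nondecreasing step function with $\hat M_b(-\infty)=\hat\alpha_b$. Put $\hat m_b(s)=\hat M_b(s)-s$. At a jump, $\hat M_b(s-)$ is the average of $s$ and $\hat M_b(s)$ with weights $\Delta L_n/\#_n$ and $1-\Delta L_n/\#_n$. Hence $\#_n\,d\hat M_b=\hat m_b\,dL_n$. It follows that
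$$\sum_i\Big[\int_{s\le z_i^b}\{x_i-\mu(s)\}\,d\hat M_b(s)-\delta_i\{x_i-\mu(z_i^b)\}\hat m_b(z_i^b)\Big]\tag{2.5}$$
has the same value for every function $\mu$. For $\mu\equiv\bar x$ this value is $W_n(b)$. (Taking for $\mu$ the average over the risk set gives Ritov's identity [12].)

Choose $\mu=\mu_b$ and substitute $\hat m_b(z_i^b)=\hat\alpha_b-z_i^b+\int_{s\le z_i^b}d\hat M_b$. The $i$th term of (2.5) becomes the value of $\psi_b-\hat\alpha_b\chi_b+\int\phi_{b,s}\,d\hat M_b(s)$ at the $i$th observation.

It remains to center these terms. Differentiation gives
$$G_b(s)\,d\mu_b(s)=-E[x-\mu_b(s);\,t^b\in ds].\tag{2.6}$$
Moreover,
$$\phi_{b,s}=(1-\delta)\{x-\mu_b(t^b)\}I\{t^b\ge s\}+\int_s^\infty I\{z^b\ge u\}\,d\mu_b(u).$$
Taking expectations and using (2.6), we find $E\phi_{b,s}=J_b[s,\infty)$. In particular $E\chi_b=-J_b(\mathbb R)$. Fubini's theorem now gives (2.3). $\square$

**LEMMA 2.** *We have*
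$$\nu_n(\phi_{b,s}-\phi_{0,s})=O_P\big(n^{-\gamma/4}S(s-h)^{1/2}+n^{-1/2}\big),\tag{2.7}$$
$$\nu_n(\psi_b-\psi_0)=o_P(1+n^{1/2}h),\tag{2.8}$$
$$\hat S_b(u)/S_b(u)=1+o_P(1)\quad\text{on }\{u:H_b(u)\ge\ell/n\}.\tag{2.9}$$
*Moreover, $\{\phi_{0,s}\}$ is a Donsker class.*

**Proof.** Suppose that a family of events $\{t^{b'}\ge s'\}$ all agree with $\{t^b\ge s\}$ outside one event of probability $\eta$. Since $E[x-\mu_{b'}(s');t^{b'}\ge s']=0$,
$$G_b(s)|\mu_{b'}(s')-\mu_b(s)|\le2\eta,\qquad E\sup|\xi_{b'}(s')-\xi_b(s)|\le4\eta.\tag{2.10}$$
With (A2), and since $\int|f'|<\infty$, this yields
$$|\chi_{b'}-\chi_b|\le C|b'-b|\frac{\delta}{G_b(e^b)},\qquad E\frac{\delta}{G_b(e^b)}\le\int\sup_{|y|\le1}f(s+y)\,ds<\infty.\tag{2.11}$$

Take an $\varepsilon$-grid of slopes. For each grid point $b$, divide the line into $O(1/\varepsilon)$ intervals having probability at most $\varepsilon$ under the laws of both $e^b$ and $t^b$. By (2.10) and (2.11), the oscillation of $\phi_{b,s}=I\{e^b\ge s\}\{x-\chi_b-\xi_b(s)\}$ on each resulting cell has mean $O(\varepsilon)$. This class therefore has polynomial $L^1$ bracketing numbers, as do the indicators defining $\#_n$ and $L_n$. A bounded class with polynomial bracketing numbers is Donsker [11].

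To prove (2.7), note that $\phi_{b,s}-\phi_{0,s}$ vanishes unless $e\ge s-h$. Conditioning on $e$ and applying (2.10) to the last expression in (2.1), we get
$$E(\phi_{b,s}-\phi_{0,s})^2\le ChS(s-h).$$
Cover these differences by polynomially many brackets of $L^1$ size $n^{-2}$, with endpoints bounded by 4. For an endpoint $g$ with $w=nEg^2$, Bennett's inequality [1] gives
$$P\{n^{1/2}|\nu_n(g)|>y\}\le2\exp\{-(y/16)\log(1+8y/w)\}.$$
Take $y=C'+n^{\gamma/4}w^{1/2}$. If $w\le n^{-\gamma/4}$, the bound is smaller than any prescribed power of $n$ when $C'$ is large. Otherwise it is at most $2\exp(-n^{\gamma/8}/C)$. A union bound proves (2.7).

By (2.11), $|\psi_b-\psi_0|\le Ch(1+|e|)\delta/G_0(e)$, and the coefficient of $h$ is integrable. The contribution of $\{|e|>T\}$ to (2.8) is thus at most $n^{1/2}h$ times a variable whose mean tends to 0 as $T\to\infty$, uniformly in $n$. For fixed $T$, the class $\{\psi_bI\{|e|\le T\}\}$ is Donsker and $L^2$-continuous in $b$, again by (2.11). This proves (2.8).

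For (2.9) we argue as in Section 5 of [9]. Bernstein's inequality and the brackets show that, with probability tending to 1, both $\#_n(b,s)$ and $L_n(b,\infty)-L_n(b,s)$ are within $C(nH_b(s)\log n)^{1/2}$ of their means whenever $H_b(s)\ge\ell/(2n)$. On the range of (2.9), therefore, $\#_n\sim nH_b$ and $\Delta L_n\le C(\#_n\log n)^{1/2}$. Hence
$$\Big|\log\hat S_b(u)+\int_{-\infty}^u\frac{dL_n}{nH_b}\Big|\le C(\log n)^{1/2}\int_{-\infty}^u\#_n^{-3/2}dL_n\le C\Big(\frac{\log n}{\ell}\Big)^{1/2}.$$
Integration by parts gives the same bound for $\int_{-\infty}^u d(L_n-EL_n)/(nH_b)$. Since $dEL_n=nH_b\lambda_b\,ds$, (2.9) follows. $\square$

## 3. STOCHASTIC INTEGRALS OF THE KAPLAN–MEIER CONDITIONAL MEAN

In this section we bound $\hat M_b$ up to the largest residual, and use the bound to show that $Q_n(b)$ may be replaced by $Q_n(0)$.

Hölder's inequality and (A3) give $f(s)\le\int_s^\infty|f'|\le CS(s)^{1-1/q}$. They also give
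$$\int_{-\infty}^u|\lambda'|\le\int_{-\infty}^u\Big(\frac{|f'|}{S}+\frac{f^2}{S^2}\Big)\le CS(u)^{-1/q},\qquad\int_{-\infty}^u\frac{f'^2}{fS}\le CS(u)^{-2/q}.\tag{3.1}$$
The first bound on $f$ shows that $S^{1/q}$ is Lipschitz, so that $S(s-2h)\le C\{S(s)+h^q\}$. Choose $u_b$ with $S(u_b)=C_0h^q$, setting $u_0=\infty$. For a sufficiently large constant $C_0$,
$$S(s-2h)\asymp S(s+2h)\asymp R_b(s)\qquad(s\le u_b).$$
Let $\omega(s)=S(s-h)-S(s+h)$. Let $J_b^+$ denote the positive part of $\operatorname{sgn}(b)J_b$, which is the part that opposes the linear term of (1.3).

**LEMMA 3.** *For small $h$,*
$$|\log\{S_b(s)/S(s)\}|\le ChS(s)^{-1/q}\qquad(s\le u_b),\tag{3.2}$$
$$R_b(s)\frac{S_b(u)}{S_b(s)}\le C\Big[R_b(u)+\{S(s-h)\wedge h^q\}\Big\{1\wedge\frac h{G_b(u)}\Big\}\Big]\qquad(s\le u),\tag{3.3}$$
$$|J_b|(ds)\le C\omega(s)\,ds,\qquad J_b^+(ds)\le C\frac{R_b(s)}{S(s-h)}\omega(s)\,ds,\tag{3.4}$$
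$$\int_{-\infty}^{u_b}dJ_b^+/S\le Ch.\tag{3.5}$$

**Proof.** Since $|\lambda_b(s)-\lambda(s)|\le\int_{s-h}^{s+h}|\lambda'|$, (3.2) follows from (3.1). In particular $S_b\asymp R_b$ on $(-\infty,u_b]$, so it suffices to prove (3.3) for $s\ge u_b$.

From $-dH_b=\lambda_bH_b\,ds+E[S(t);t^b\in ds]$ we obtain
$$d\Big(\frac{R_b}{S_b}\Big)(s)=-\frac{E[S(s+bx)-R_b(s);\,t^b\in ds]}{G_b(s)S_b(s)}.\tag{3.6}$$
Now $|S(s+bx)-R_b(s)|\le\omega(s)$ and $\int_s^\infty\omega\le2hS(s-h)$. Integrating (3.6) shows that the left side of (3.3) is at most $R_b(u)+ChS(s-h)/G_b(u)$. It is also at most $S(s-h)$, and $S(s-h)\le Ch^q$. This proves (3.3). The first bound in (3.4) follows directly from (2.2) and (A2).

For the remaining bounds we may take $b>0$. Fix $s$ and write
$$\mu=\mu_b(s),\qquad R=R_b(s),\qquad Y=(x-\mu)\{S(s+bx)-R\}.$$
If $x\le\mu$, then $Y\le2R$. If $x>\mu$, let $\pi$ be the conditional probability, given $t^b\ge s$, that the covariate is at most this value $x$. Then $x-\mu\le2\pi$ and $R\ge\pi S(s+bx)$, so again $Y\le2R$. Since $S(s-h)\le R+\omega(s)$,
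$$Y\le2\{R\wedge\omega(s)\}\le4R\,\omega(s)/S(s-h).$$
This completes (3.4).

Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[s-h,s+h]$, and let $w=|x-\mu|\le2$. The mean value theorem gives $|R-S(s+b\mu)|\le h(f_+-f_-)$. Therefore
$$Y\le h\{-f_-w^2+(f_+-f_-)w\}\le3h\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2h^2\int_{s-h}^{s+h}f'^2/f.$$
By (3.1), the integral in (3.5) is at most $Ch^3S(u_b+h)^{-2/q}\le Ch$. $\square$

**LEMMA 4.** *There are nonnegative random quantities $\epsilon_b$ and $\theta_b$ such that, for $s\ge2$,*
$$\frac{R_b(s)}{S(s-h)}\hat M_b(s)\le O_P(1)\Big[M(s-h)+Z\Big\{1\wedge\frac{\epsilon_b}{S(s-h)}\Big\}+\theta_b\Big\{1\wedge\frac{h^q}{S(s-h)}\Big\}\Big],\tag{3.7}$$
*and*
$$\theta_b\le |Z|=o_P(n^{1/p}),\quad\theta_b=o_P((nh)^{1/p}),\quad Z^2\epsilon_b=o_P(nh^2),\quad Z\epsilon_b^{3/4}=o_P(1).\tag{3.8}$$

**Proof.** By (A4), $Z\to\infty$ a.s., so we may assume $Z\ge3$. Given $\eta>0$, let $s_n>0$ solve $s^p/G_0(s)=\eta n$. Then $s_n\to\infty$ and
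$$P\{Z>s_n\}\le nS(s_n)G_0(s_n)=s_n^pS(s_n)/\eta\to0.$$
Thus $Z^p/G_0(Z)=o_P(n)$. Set $\theta_b=Z\{1\wedge h/G_0(Z)\}$. Since $\theta_b\le Z\{h/G_0(Z)\}^{1/p}$, the first two assertions in (3.8) hold.

For $s\ge Z(b)$, (3.7) is immediate. For $s<Z(b)$ we derive two bounds on $\hat S_b(u)/\hat S_b(s)$.

First let $s\le u<Z-h$. Then $nG_b(u)\ge nG_0(Z)\ge Z^2$ with probability tending to 1. Let $u'$ be the last point at which $H_b=\ell/n$. If $s\le u'$, apply (2.9) and (3.3) at $u\wedge u'$ and use the monotonicity of $\hat S_b$. If $s>u'$, use $R_b(s)\le\ell/\{nG_b(u)\}$. In both cases
$$R_b(s)\frac{\hat S_b(u)}{\hat S_b(s)}\le C\Big[S(u-h)+\frac{\ell}{Z^2}+\{S(s-h)\wedge h^q\}\frac{\theta_b}Z\Big].\tag{3.9}$$

The second bound handles the smallest risk sets without a logarithmic loss. Choose $\tau$ with $H_0(\tau)=\ell/n$, and put
$$h^*=\ell^{-3}\{S(\tau)^{1/q}\vee G_0(\tau)\},\qquad\sigma_b=S(\tau)I\{h>h^*\},\qquad\tilde S=S+h^q+\sigma_b.$$
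Since $S(\tau)G_0(\tau)=\ell/n$, we have $h^*\ge\ell^{-3}n^{-1/3}$. Also $\sigma_b\le\ell^{3q}h^q$. We claim that
$$\hat S_b(u)/\hat S_b(s)\le O_P(1)\,\tilde S(u)/\tilde S(s)\qquad(s\le u<Z(b)).\tag{3.10}$$

Both ratios are multiplicative, so it suffices to verify (3.10) on a bounded number of intervals covering the line. On $(-\infty,u_b\wedge(\tau-h)]$ it follows from (2.9) and (3.2). It is trivial wherever $\tilde S$ varies by a bounded factor. This covers intervals of length $2h$, the interval $[u_b,\infty)$, and also $[\tau,\infty)$ if $h>h^*$. There remains $[\tau+h,\infty)$ when $h\le h^*$.

On $[\tau,\infty)$, the subdensities of uncensored and censored $z$ are at most $C(\ell/n)S(\tau)^{-1/q}$ and $C(\ell/n)/G_0(\tau)$, respectively. Consider pairs of observations in this interval, one of each kind, within $2h^*$ of each other. Their expected number is at most $C/\ell$, so we may assume that there are none.

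Let $d_j(b)$ be the $j$th largest uncensored residual, and let $c_j(b)$ count the censored residuals that are at least $d_j(b)$. Below $Z(b)$, $\hat S_b$ is a product of the factors $1-1/\{j+c_j(b)\}$, also when there are ties. We have $|d_j(b)-d_j(0)|\le h$. The absence of close pairs gives $c_j(b)=c_j(0)$ whenever $d_j(0)\ge\tau+2h$. Hence
$$\frac{\hat S_b(u)}{\hat S_b(s)}\le\frac{\hat S_0(u-h)}{\hat S_0(s+h)}\qquad(s\ge\tau+h,\ s+2h\le u<Z(b)).$$

Let $\hat G$ be the Kaplan–Meier estimator of $G_0$. The linear bounds in Gill [5, Section 2] state that $\hat S_0/S$, $\hat G/G_0$ and $nH_0/\#_n(0,\cdot)$ are $O_P(1)$ uniformly below $Z$. Since $\hat S_0(u)\hat G(u)=\#_n(0,u+)/n$, the same holds for $S/\hat S_0$. This completes the proof of (3.10).

Set $\epsilon_b=(h^q+\sigma_b)\wedge(\ell/Z^2)$. Then
$$Z^2\epsilon_b\le Z^2h^2+\ell I\{h>h^*\},\qquad Z\epsilon_b^{3/4}\le\ell^{1/2}(2\ell^{3q}h^q)^{1/4},$$
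which completes (3.8). By (3.10) and $R_b(s)\le S(s-h)$, we may replace $\ell/Z^2$ in (3.9) by $\epsilon_b\wedge S(s-h)$, at the cost of a factor $O_P(1)$. Now integrate in $u$, using
$$\hat M_b(s)\le s+2h+\int_s^{s\vee(Z-h)}\hat S_b(u)\,du/\hat S_b(s).$$
Since $s+2h+m(s-h)\le4M(s-h)$, we obtain (3.7). $\square$

One consequence is that, for each fixed $T$,
$$\sup_{-\infty\le s\le T}|\hat M_b(s)-M(s)|=o_P(1)+O_P(h^q\theta_b).\tag{3.11}$$
Indeed, $\hat S_b\to S$ uniformly on each $(-\infty,K]$ by (2.9) and (3.2). Each uncensored residual below 0 receives mass at most $1/\#_n(b,0)=O_P(1/n)$. The contribution of $(-\infty,-K)$ to the first moment is therefore uniformly small for large $K$. By (3.7), the contribution of $(K,\infty)$ is
$$\hat S_b(K)\hat M_b(K)\le O_P(1)\{E[e;e>K-1]+Z\epsilon_b+h^q\theta_b\}.$$
Letting $n\to\infty$ and then $K\to\infty$ gives (3.11).

**THEOREM 1.** *Assume (A1)–(A4). Then $n^{-1/2}W_n(0)$ converges in distribution to $N(0,v)$. For every $\gamma>0$, uniformly in $|b|\le n^{-\gamma}$,*
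$$W_n(b)=W_n(0)+nE\psi_b+n\int\hat M_b\,dJ_b+o_P(n^{1/2}+nh).\tag{3.12}$$

**Proof.** Let $Q_n^0$ be (2.4) at $b=0$, with $(\alpha,M)$ in place of $(\hat\alpha_0,\hat M_0)$. We show that
$$Q_n(b)=Q_n^0+o_P(1+n^{1/2}h).\tag{3.13}$$

Since $h^q\theta_b\le h^2Z=o_P(n^{1/2}h)$, the error in (3.11) is $o_P(1+n^{1/2}h)$. Together with (2.7) and (2.8), this handles the first two terms of (2.4). It also handles the integral over $s\le T$, for fixed $T$. There we first replace $\phi_{b,s}$ by $\phi_{0,s}$. We then use asymptotic equicontinuity to approximate $\nu_n(\phi_{0,s})$ uniformly by a step function on a fixed partition, and apply (3.11).

For the tail, choose $s_k$ with $S(s_k)=2^{-k}$ and take $T=s_j\ge2$. Put $\epsilon=h^q+\epsilon_b$. Using (3.7) for $s\le u_b$, and $\hat M_b\le Z+h$ otherwise, we have
$$\hat M_b(s)\le O_P(1)[M(s)+Z\{1\wedge\epsilon/S(s)\}]\qquad(s\ge2).$$
Hardy's inequality gives $EM(e)^2\le4Ee^2$. Hence, uniformly in $j$,
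$$\sum_{k\ge j}2^{-k}\hat M_b(s_{k+1})^2=O_P(1+Z^2\epsilon)=O_P(1+nh^2).\tag{3.14}$$

The process $\xi_0(s)=E(x\mid t\wedge s,\,xI\{t<s\})$ is a martingale, independent of $e$, with $E\{x-\xi_0(s)\}^2=V(s)$. By (2.1), $E\phi_{0,s}^2=\int_s^\infty S\,|dV|$. Let
$$\zeta_k=2^{k/2}\sup_{s\ge s_k}|\nu_n(\phi_{0,s})|.$$
Doob's inequality, applied to the sum of the stopped martingales $\xi_0(e\wedge s)$, gives
$$\sum_{k\ge j}E\zeta_k^2\le9\sum_{k\ge j}2^k\int_{s_k}^\infty S\,|dV|\le18V(T).$$
By (3.14) and the Cauchy–Schwarz inequality,
$$\int_{s>T}|\nu_n(\phi_{0,s})|\,d\hat M_b(s)\le\sum_{k\ge j}\zeta_k2^{-k/2}\hat M_b(s_{k+1})=V(T)^{1/2}O_P(1+n^{1/2}h).$$
The same bound holds with $M$ in place of $\hat M_b$, and $V(T)\to0$ as $T\to\infty$.

Finally, the right side of (2.7) is at most
$$O_P(1)\big[n^{-\gamma/4}S(s)^{1/2}I\{S(s)\ge1/n\}+h+n^{-1/2}\big].$$
The first term involves only $O(\log n)$ of the intervals $(s_k,s_{k+1}]$. By (3.14), its integral against $d\hat M_b$ over $s>T$ is $n^{-\gamma/4}(\log n)^{1/2}O_P(1+n^{1/2}h)$. The other two terms contribute $O_P((h+n^{-1/2})Z)=o_P(1+n^{1/2}h)$. This proves (3.13), and (3.12) follows from Lemma 1 because $J_0=0$ and $E\psi_0=0$.

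Reversing the substitution made after (2.5) shows that $n^{1/2}Q_n^0$ is a sum of i.i.d. copies of
$$-\int\{x-\mu_0(s)\}\,m(s)\,\big[d(\delta I\{z\le s\})-I\{z\ge s\}\lambda(s)\,ds\big].$$
This martingale integral has mean 0 and variance $v$, so the central limit theorem applies. $\square$

## 4. APPLICATIONS TO LINEARITY AND TO THE ZERO-CROSSINGS

In this section we evaluate the two middle terms of (3.12). The first radius comes from the bound on $|J_b|$, and the second from the sharper bounds on $J_b^+$.

**THEOREM 2.** *Assume (A1)–(A4) with $\beta=0$, and fix $K>0$.*

*(i) The expansion (1.3) holds uniformly in $|b|\le Kn^{-1/(pq)}$.*

*(ii) Uniformly in $|b|\le Kn^{-1/(pq+1)}$, we have $\hat\alpha_b=\alpha+o_P(1)$ and*
$$\operatorname{sgn}(b)\{W_n(b)-W_n(0)\}\le-An|b|+o_P(n^{1/2}+n|b|).\tag{4.1}$$
*With probability tending to 1, this interval contains a zero-crossing. Uniformly over all zero-crossings $\hat b$ in it,*
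$$\hat b=W_n(0)/(An)+o_P(n^{-1/2}).$$
*In particular, $n^{1/2}\hat b$ converges in distribution to $N(0,v/A^2)$.*

**Proof.** Since $E[x-\mu_b(s);t^b\ge s]=0$,
$$E\psi_b=\int s\,E[\{x-\mu_b(s)\}\{f(s+bx)-f(s)\};\,t^b\ge s]\,ds.$$
By (A3), $\int(1+|s|)|f'|<\infty$. The difference quotients of $f$ therefore converge in $L^1((1+|s|)ds)$, and as $b\to0$,
$$b^{-1}E\psi_b\to\int sf'V\,ds=-\int fV\,ds-\int sf\,dV.\tag{4.2}$$

The uniform continuity of $f$ gives $S(s+bx)-R_b(s)=-bf(s)\{x-\mu_b(s)\}+o(h)$ uniformly. From (2.6), $dV(s)=-E[\{x-\mu_0(s)\}^2;t\in ds]$. Since $|J_b|(\mathbb R)\le Ch$, (3.11) yields, for fixed $T\ge2$,
$$\int_{-\infty}^T\hat M_b\,dJ_b=b\int_{-\infty}^TMf\,dV+o_P(h)+O_P(h^{q+1}\theta_b).\tag{4.3}$$
On the range in (ii),
$$h^q\theta_b=o_P\big((nh^{pq+1})^{1/p}\big)=o_P(1).\tag{4.4}$$
With (3.11), this proves the assertion on $\hat\alpha_b$. As $T\to\infty$, the coefficients of $b$ in (4.2) and (4.3) add up to $-A$. Only the integral over $s>T$ remains.

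For nonnegative nondecreasing $g$, Fubini's theorem gives
$$\int_T^\infty\omega(s)g(s-h)\,ds\le2hE[g(e);\,e>T-h].\tag{4.5}$$
Moreover, $E\{1\wedge\epsilon/S(e)\}=\epsilon\{1+\log(1/\epsilon)\}$ for $0<\epsilon\le1$. Thus the first two terms on the right of (3.7), integrated against $\omega$ over $s>T$, contribute at most
$$hO_P(1)\{E[M(e);e>T-1]+Z\epsilon_b^{3/4}\}.\tag{4.6}$$
This is negligible relative to $h$ as $n\to\infty$ and then $T\to\infty$.

For (i), use $|J_b|(ds)\le C\omega(s)\,ds$. On $(T,u_b]$ we have $R_b(s)\asymp S(s-h)$, so (3.7) applies. Its third term contributes
$$O_P\big(h^{q+1}\theta_b\log(1/h)\big)=o_P\big(h\cdot h^{1/p}\log(1/h)\big),$$
because $h^qn^{1/p}\le K^q$. The interval $(u_b,\infty)$ contributes at most $C(Z+h)h^{q+1}=o_P(h)$. Theorem 1 now gives (i).

For (4.1), it suffices to bound $\int_T^\infty\hat M_b\,dJ_b^+$, since $\hat M_b\ge0$ there. By the second inequality in (3.4), the first two terms of (3.7) again contribute at most (4.6), now over the whole tail. By (3.4) and (3.5), the third contributes at most
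$$O_P(\theta_b)\Big\{h^q\int_{-\infty}^{u_b}\frac{dJ_b^+}S+\int_{u_b}^\infty\omega\Big\}=O_P(\theta_bh^{q+1}).$$
This is $o_P(h)$ by (4.4), and (4.1) follows.

Apply (4.1) with $2K$ in place of $K$, and recall that $W_n(0)=O_P(n^{1/2})$. For large $L$, with probability close to 1,
$$\operatorname{sgn}(b)W_n(b)\le-Anh/2\qquad(Ln^{-1/2}\le h\le2Kn^{-1/(pq+1)}).$$
A zero-crossing therefore exists, and all those in the stated interval are $O_P(n^{-1/2})$. Their expansion follows from (i). $\square$

In practice a root is located from a preliminary estimate, as in [7]. Theorem 2 shows that the zero-crossing nearest to such an estimate is asymptotically normal whenever the estimate has error $O_P(n^{-1/(pq+1)})$.

## 5. EXAMPLES SHOWING THAT BOTH RADII ARE EXACT

In this section we construct the models announced in Section 1. One ingredient is that a pooled Kaplan–Meier curve can stall when a group is censored just before its failures. For groups with different lifetime laws, this is illustrated in [2, Appendix B]. Here all groups have the same error law and differ only through a vanishing error in the slope.

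**THEOREM 3.** *Let $p,q\ge2$ and let $r_n$ be positive numbers. In each case below there are a model satisfying (A1)–(A4) with $\beta=0$, integers $n_k\uparrow\infty$, and slopes $0<b_k\le r_{n_k}$ with the stated properties.*

*(i) If $\limsup n^{1/(pq)}r_n=\infty$, then $x$ takes two values and*
$$W_{n_k}(b_k)/(n_kb_k)\to-\infty\quad\text{in probability}.$$
*The expansion (1.3) fails on $|b|\le r_n$.*

*(ii) If $\limsup n^{1/(pq+1)}r_n=\infty$, then $x$ takes three values and*
$$W_{n_k}(b_k)/(n_kb_k)\to+\infty,\qquad\hat\alpha_{b_k}\to+\infty\quad\text{in probability}.$$
*With probability tending to 1, $W_{n_k}$ has a zero-crossing in $[n_k^{-1/(pq+1)},r_{n_k}]$.*

*In both cases $f$ is infinitely differentiable, and*
$$\int\sup_{|y|\le1}|f^{(j)}(s+y)|\,ds<\infty\qquad(0\le j\le q-1).\tag{5.1}$$

**Proof.** Let $\kappa=pq$ in case (i) and $\kappa=pq+1$ in case (ii). Replacing $r_n$ by $r_n\wedge n^{-1/(2\kappa)}$ preserves the hypothesis, so we assume $r_n\le n^{-1/(2\kappa)}$.

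Let $f_0$ be a probability density supported by $[0,1]$. For an integer $N$, let $\eta_N$ vanish outside $(0,N+4)$, equal $\log4$ on $[1,N+3]$, and be monotone on each of the two remaining intervals. We take $f_0$ and $\eta_N$ to be $\lceil q\rceil$th powers of nonnegative $C^\infty$ functions. This makes the score integrals below finite.

The model is built in stages, the $k$th occupying $[T_k,T_{k+1})$. Start with $T_1=3$ and $n_0=a_0'=1$. At stage $k$, choose in turn:

- an integer $N\ge8+T_k+k/a'_{k-1}$;
- a small number $0<\pi\le2^{-k-2}n_{k-1}^{-2}$, specified further below;
- a large integer $n=n_k>n_{k-1}$.

Put $h=b_k=r_n$. Omitting the index $k$, define
$$a=\pi h^q\exp\Big(-\int\eta_N\Big),\qquad D=k/a,\qquad a'=\pi D^{-p},\qquad T_{k+1}=D+4.$$
Let $g=\pi$ in case (i) and $g=h$ in case (ii). Then $nga'$ equals $nh^\kappa$ times a constant that is fixed before $n$ is chosen. Since also $q+1<\kappa$, the hypothesis on $r_n$ allows us to choose $n$ so that
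$$nga'\ge k,\qquad h\ge n^{-1/\kappa},\qquad nah\ge\log^2n,\tag{5.2}$$
$$(4N+1)h\le\pi,\quad D\ge T+6,\quad h^q(T+4)^p\le1,\quad a'\le a/6,\quad h^q\le a'_{k-1}/k.\tag{5.3}$$

Define the error law on this stage by
$$S(s)=\pi h^q\exp\Big(-\int_0^{(s-T)/h}\eta_N\Big)\qquad(T\le s\le T+3),$$
$$f(s)=\frac{a-a'}hf_0\Big(\frac{s-T-3}h\Big)+\{a'-S(T_{k+1})\}f_0(s-D)\qquad(T+3\le s\le T_{k+1}).$$
Here $S(T_{k+1})=\pi_{k+1}h_{k+1}^q\le n^{-2}\wedge(a'/2)$. The remaining probability is placed on $[-1,0]$, with density proportional to $f_0(s+1)$.

Stage $k$ of the law of $(x,t)$ consists of the following groups. Groups 1–3 are omitted in case (i).

| Group | $x$ | Probability | $t$ uniform on |
|---|---|---|---|
| 1 | $0$ | $Nh$ | $I=[T+2h,\ T+(N+2)h]$ |
| 2 | $-1$ | $Nh$ | $[T+1,\ T+2]$ |
| 3 | $1$ | $2Nh$ | $[T+1,\ T+2]$ |
| 4 | $-1$ | $h$ | $[T+3-h,\ T+3]$ |
| 5 | $1$ | $g$ | $[D+2,\ D+3]$ |

Stage $k$ has probability at most $2\pi$. All stages together therefore have probability at most $1/2$, and those after the $k$th have at most $n^{-2}\le h$. With the remaining probability, let $t$ be uniform on $[1,2]$ and let $x$ be an independent symmetric sign.

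Conditions (A1) and (A4) are clear. The density of $t-bx$ is at most 3, which gives (A2). By (5.3), stage $k$ contributes at most $(1+2^p)\pi$ to $E|e|^p$. By scaling, it contributes at most $C(N)\pi$ to $\int|f'/f|^qf$ and to each integral in (5.1), where $C(N)$ does not depend on $h$. We take $\pi\le2^{-k}/C(N)$, so that (A3) and (5.1) hold.

The model is now fixed. Let $k\to\infty$ with $n=n_k$ and $b=h$. By Theorem 1 and (4.2),
$$\frac{W_n(b)}{nh}=\frac1h\int\hat M_b\,dJ_b+O_P(1).\tag{5.4}$$
With probability tending to 1, the sample contains no member of a later stage and no error exceeding $D+1$. By (5.2), it also contains a member of group 5 whose error lies in $[D,D+1]$. We work on this event.

Only groups 4 and 5 can have residuals above $T+3$. Those of group 4 are censored and lie in $I'=[T+3,T+3+h]$. Those of group 5 are uncensored and lie in $[D-1,D+1]$, because the slope $h$ moves this group's errors in $I'$ to the left of $T+3$. Consequently, with $w(s)=\hat S_b(T+3)/\hat S_b(s)$,
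$$|\hat M_b(s)-D|\le1\quad(s\ge T+3),\qquad|\hat M_b(s)-Dw(s)|\le T+3\quad(s\le T+3),\tag{5.5}$$
$$\hat M_b(s)\ge(D-1)w(s)\quad(0\le s\le T+3),\qquad\hat\alpha_b\ge(D-1)w(-\infty)-2.\tag{5.6}$$

Consider case (i). Since $x=\pm1$ and $b>0$, the integrand in (2.2) is nonpositive. Also $\hat M_b\ge0$ on the support of $J_b$. For $s\in I'$, group 5 carries at least two thirds of $G_b(s)$ and has $S(s+h)=a'$. Thus $\mu_b(s)\ge0$ and $R_b(s)\le a'+a/3\le a/2$. Group 4 has $S(s-h)=a$, and so $J_b(I')\le-ah/2$. By (5.5),
$$\int\hat M_b\,dJ_b\le-(D-1)ah/2\le-kh/4.$$
Together with (5.4) and $n^{1/2}h\to\infty$, this proves (i).

Now consider case (ii). For $s\in I$, the hazard equals $h^{-1}\log4$ throughout $[s-h,s+h]$. Hence
$$\lambda_b(s)=\lambda(s),\qquad S(s+bx)=4^{-x}S(s).$$
Let $g_j=P\{x=j,\ t^b\ge s\}$. Apart from later stages, whose total probability is at most $h$, we have $g_{-1}=(N+1)h$, $g_1=(2N+1)h$ and $g_0\le Nh$. Since $N\ge8$,
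$$\mu_b(s)\ge\frac{N-1}{4N+3}\ge\frac15,\qquad\frac{R_b(s)}{S(s)}-1=\frac{3g_{-1}-\frac34g_1}{g_{-1}+g_0+g_1}\ge\frac13.$$
Thus group 1 is below average both in its covariate and in its survival probability, and this reverses the sign in (2.2). It is the only group censored on $I$, and it has density 1 there. Therefore
$$J_b(ds)\ge S(s)\,ds/15\qquad(s\in I).\tag{5.7}$$

We next evaluate $w$. Put $s_0=T_{k-1}+4$, so that $S(s_0)=a'_{k-1}$. By (5.3) and (3.2), $R_b\asymp S_b\asymp S$ on $(-\infty,s_0]$ for large $k$. Between $s_0$ and $T+3$, censoring outside $I$ occurs only where $\omega=0$. By (3.6), $R_b/S_b$ can change in this range only on $I$. There $S_b/S$ is constant and $1/4\le R_b/S\le4$. It follows that $R_b\asymp S_b$ on $(-\infty,T+3]$, with constants independent of $k$.

Moreover, $H_b(T+3)\ge ah\ge\ell/n$ and $a/3\le R_b(T+3)\le a$. By (2.9), with probability tending to 1,
$$w(s)\asymp a/R_b(s)\qquad(-\infty\le s\le T+3).\tag{5.8}$$
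Since $aD=k$, (5.6) gives $\hat\alpha_b\ge k/C-2$. From (5.6)–(5.8) we also obtain
$$\int_I\hat M_b\,dJ_b\ge kNh/C.$$

The rest of $J_b$ has three parts.

- On $(-\infty,s_0]$ its total variation is at most $Ch$, and $|\hat M_b|\le T+3+Ck/a'_{k-1}\le CN$.
- On $I'$ its total variation is at most $2ah$, and $\hat M_b\le2D$.
- The later stages have total variation at most $2n^{-2}$, and there $\hat M_b\le2D\le2n$ by (5.2).

Therefore
$$\frac1h\int\hat M_b\,dJ_b\ge\frac{kN}C-CN-4k-\frac4{nh}\to\infty,$$
since both $k$ and $N$ tend to infinity. By (5.4), $W_n(b)/(nh)\to+\infty$ in probability. On the other hand, (4.1) gives $W_n(n^{-1/\kappa})<0$ with probability tending to 1. Both points are a.s. continuity points of $W_n$, so a zero-crossing lies between them. $\square$

By (5.1), these models satisfy the smoothness condition (3.1) of [9]. Taking $r_n\to0$ in (ii) gives consistent zero-crossings for which $n^{1/2}\hat b$ tends to infinity in probability along $n_k$. Under (A1)–(A4), consistency of a Buckley–James estimate therefore does not imply its asymptotic normality.

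The tail weights of [9, Section 5] do not remove the reversal of sign. Consider the function modified as there, with weights in $[0,1]$ that vanish on empty risk sets and equal 1 when the fraction at risk exceeds a constant times $n^{-\gamma_0}$, where $0<\gamma_0<1$. Suppose that $\limsup n^{\gamma_0/(pq+1)}r_n=\infty$. Carry out construction (ii) with $r_n\le n^{-\gamma_0/(2\kappa)}$ and with the stronger requirement $n^{\gamma_0}ga'\ge k$.

With probability tending to 1, all weights then equal 1 up to $D-1$. The value imputed to a censored residual $s$ thus changes by at most $2\hat S_b(T+3)/\hat S_b(s)$. Self-consistency of the Kaplan–Meier estimator gives $\sum_i(1-\delta_i)/\hat S_b(z_i^b)\le n$. By (5.8), the total change in $W_n(b_k)$ is $O_P(na)=o_P(nh)$. Hence the modified function, divided by $n_kb_k$, also tends to $+\infty$ in probability at $b_k$.
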